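# Sliced Inverse Regression by Counting Dimensions

Claude

*Autonomous unpublished manuscript*

Sliced inverse regression rests on a theorem of K.-C. Li. If a response depends on a regressor $\mathbf x$ with finite covariance $\Sigma$ only through $\beta_1\mathbf x,\ldots,\beta_K\mathbf x$, and the regression of $\mathbf x$ on these variables is linear, then the centered inverse regression curve lies in the span of the vectors $\Sigma\beta_k'$. We prove this theorem, at full strength, by counting dimensions. The proof needs no projection formula, matrix inverse, orthogonal complement, or standardization. The gain is modest, since the earlier proofs are already short. A larger saving is possible for Li's chi-squared theorem on the smallest eigenvalues, which assumes a nonsingular normal regressor and slice means that span $K$ dimensions. We derive it without perturbation expansions. For such a regressor the argument also gives a finite-sample bound that needs no rank condition.

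KEY WORDS: Dimension reduction; Inverse regression curve; Linearity condition; Pillai's trace.

## 1. INTRODUCTION

A regression with many explanatory variables becomes manageable when a few linear combinations of them carry all the information about the response. Li (1991) expressed this by the model

$$y=f(\beta_1\mathbf x,\ldots,\beta_K\mathbf x,\epsilon), \tag{1.1}$$

in which $\mathbf x$ is a random column vector in $\mathbf R^p$, the $\beta_k$ are fixed row vectors, $f$ is any measurable function, and $\epsilon$ is independent of $\mathbf x$. His main theorem says that, under a linearity condition on $\mathbf x$, the curve $E(\mathbf x\mid y)-E\mathbf x$ stays in the span of the $\Sigma\beta_k'$, where $\Sigma$ is the covariance matrix of $\mathbf x$. Sliced inverse regression (SIR) exploits this by averaging $\mathbf x$ within slices of $y$.

The idea of our proof is as follows. Center $\mathbf x$. The linearity condition confines the regression of $\mathbf x$ on the $\beta_k\mathbf x$ to some subspace of dimension at most $K$, and no weighted average of that regression can leave the subspace. Every point of the inverse regression curve is such an average. So is each vector $\Sigma\beta_k'$. Once redundant directions are dropped, these $K$ vectors are independent, so they span the subspace.

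Section 2 reviews the earlier proofs, and Section 3 states the theorem and explains what the count saves. Section 4, which is independent of Section 3, treats the chi-squared test for normal regressors. Complete proofs are in the Appendix. They use none of Li's lemmas and no other result from the dimension reduction literature.

## 2. THE LINEARITY CONDITION AND EARLIER PROOFS

Write $u_k=\beta_k\mathbf x$ and $\mathbf u=(u_1,\ldots,u_K)'=B\mathbf x$. Li's assumption on the regressor is the following.

*Condition 2.1.* For each row vector $b$, $E(b\mathbf x\mid\mathbf u)$ is an affine function of $\mathbf u$.

We know two proofs of his theorem, and give both in short form for comparison. Take $E\mathbf x=0$. Both rely on the identity

$$E(\mathbf x\mid y)=E[E(\mathbf x\mid\mathbf u)\mid y]. \tag{2.1}$$

The original proof (Li 1991, sec. A.1) works in the orthogonal complement. For $b$ with $B\Sigma b'=0$, put $g=E(b\mathbf x\mid\mathbf u)$. Conditioning gives $Eg^2=E(g\,b\mathbf x)$, which vanishes because $g$ is linear in $\mathbf u$. Hence $g=0$, and (2.1) gives $bE(\mathbf x\mid y)=0$. Letting $b$ run through a basis of the complement finishes the argument.

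The proof now standard is the shortest earlier one known to us (see Cook 1998; B. Li and Dong 2009, sec. 2; B. Li 2018). It first establishes a projection formula. Writing $E(\mathbf x\mid\mathbf u)=C\mathbf u$, one derives the normal equations $\Sigma B'=CB\Sigma B'$, checks that $B\Sigma B'$ is invertible, and solves for $C$:

$$E(\mathbf x\mid\mathbf u)=\Sigma B'(B\Sigma B')^{-1}B\mathbf x. \tag{2.2}$$

One then substitutes (2.2) into (2.1) and reads off the column space. Normalizing so that $B\Sigma B'=I$ shortens the formula by moving the inversion into the normalization.

Our argument shares (2.1) with these proofs. B. Li and Dong (2009) stressed that (2.1) needs no linearity, and that linearity serves only to locate its right side. Computing the covariance of $\mathbf x$ with a function of $\mathbf u$ by conditioning is also a familiar device (Brillinger 1983; Li and Duan 1989). What we add is the dimension count. We know of no earlier appearance of it, although so short an argument may well have been noticed before.

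## 3. THE INVERSE REGRESSION CURVE

The next theorem is Li's Theorem 3.1. Its proof is in Section A.1.

**Theorem 3.1.** Let $\mathbf x$ have finite covariance matrix $\Sigma$, and assume (1.1) and Condition 2.1. Then, with probability 1,

$$E(\mathbf x\mid y)-E\mathbf x\in S=\operatorname{span}(\Sigma\beta_1',\ldots,\Sigma\beta_K').$$

The matrix $\Sigma$ may be singular and the $\beta_k$ may be dependent. When $\Sigma$ is nonsingular, multiplying by $\Sigma^{-1/2}$ gives the form used by the SIR algorithm.

**Corollary 3.1.** If in addition $\Sigma$ is nonsingular and $\mathbf z=\Sigma^{-1/2}(\mathbf x-E\mathbf x)$, then $E(\mathbf z\mid y)$ lies in the span of the $\Sigma^{1/2}\beta_k'$ with probability 1.

*Remark 3.1.* After (2.1), each earlier proof needs a least squares argument. The first shows that a conditional expectation has norm zero, and the second solves the normal equations. We omit this stage. The normal equations do appear, as the second half of (A.1), but we use only the fact that they express each $\Sigma\beta_j'$ as some combination of $K$ fixed vectors. The coefficients play no role, and $C$ is never determined. This is the sense in which the proof is simpler.

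*Remark 3.2.* The count does not depend on second moments. Let $\mathbf x$ be merely integrable and centered, and suppose that no nontrivial linear combination of the $u_k$ vanishes almost surely. Under (1.1) and Condition 2.1, the proof in Section A.1 applies with the bounded weights $t_j=u_j/(1+\|\mathbf u\|)$ in place of $u_j$. It shows that $E(\mathbf x\mid y)$ lies in the span of the vectors $E(t_j\mathbf x)$. These vectors are independent: multiplying $\sum a_jE(t_j\mathbf x)=0$ by $\sum a_j\beta_j$ gives $E[(\sum a_ju_j)^2/(1+\|\mathbf u\|)]=0$, so every $a_j$ is 0.

*Remark 3.3.* The model can also be stated as conditional independence of $y$ and $\mathbf x$ given $\mathbf u$. The proof is then unchanged, except that we condition on $(\mathbf u,y)$ in place of $(\mathbf u,\epsilon)$.

## 4. SAMPLING PROPERTIES OF THE SMALLEST EIGENVALUES

Take $n$ independent observations from (1.1), and divide them into $H$ slices. Standardize the $\mathbf x_i$ by their sample mean and their sample covariance matrix $\hat\Sigma$, computed with divisor $n$. If slice $h$ holds a proportion $\hat p_h$ of the data and has standardized mean $\hat m_h$, the SIR matrix is

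$$\hat V=\sum_{h=1}^H\hat p_h\hat m_h\hat m_h'.$$

For fixed intervals $I_1,\ldots,I_H$ partitioning the range of $y$, its population version is $V=\sum p_hm_hm_h'$, where $p_h=\Pr(y\in I_h)$ and $m_h=E(\mathbf z\mid y\in I_h)$.

Let $L$ be the sum of the $p-K$ smallest eigenvalues of $\hat V$. Li's statistic for testing the number of components is $nL$. Put

$$q=p-K,\qquad d=H-K-1,\qquad \nu=n-K-1.$$

Let $G$ be a $\nu\times q$ matrix of independent standard normal variables, and let $G_1$ consist of its first $d$ rows. The variable

$$T=\operatorname{tr}[G_1(G'G)^{-1}G_1'] \tag{4.1}$$

has the null distribution of the trace criterion of Pillai (1955).

**Theorem 4.1.** Assume (1.1), with $\mathbf x$ normal, $\Sigma$ nonsingular, and the $\beta_k$ linearly independent. Let $1\le K<p<n$ and $K+1<H\le n$.

(a) If the slices are nonempty and determined by $y_1,\ldots,y_n$ alone, then $\Pr(L>t)\le\Pr(T>t)$ for every $t$.

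(b) If the slices are given by fixed intervals of positive probability and $V$ has rank $K$, then $nL$ converges in distribution to $\chi^2_{dq}$ as $n\to\infty$, with $p$ and $H$ fixed.

Part (b) is Li's Theorem 5.1. The rank condition is not written in his statement, but his proof uses it through his Lemma A.1. That proof needs a second-order expansion of $\hat V$ and a second-order eigenvalue perturbation formula. The more general treatment of Bura and Cook (2001) uses limit theory for singular values. The proof in Section A.2 needs only two trace inequalities and the law of large numbers.

*Remark 4.1.* Part (a) shows that comparing $L$ with a quantile of $T$ gives a test of at most the nominal level at each admissible sample size. It is the SIR counterpart of the bounds of Schott (1984) for tests of dimensionality in multivariate analysis of variance. Y. Li and Hsing (2010, theorem 3.1) proved an asymptotic chi-squared bound for SIR when the rank condition fails. Our proof uses the known interpretation of SIR as a canonical correlation analysis (see Chen and Li 1998).

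*Remark 4.2.* If $y$ has a continuous distribution function, part (b) also holds for $H$ consecutive slices whose sizes differ by at most 1, with $V$ defined from the population quantile intervals. The two slicings disagree on a fraction of the sample that tends to 0 in probability. By the Cauchy–Schwarz inequality, the slice means therefore have the same limits, and this is all that the proof needs.

## APPENDIX

### A.1 Proof of Theorem 3.1

Center $\mathbf x$. We may assume that the vectors $\Sigma\beta_k'$ are linearly independent. Indeed, a relation $\sum a_k\Sigma\beta_k'=0$ makes $\sum a_ku_k$ have variance 0, so one $u_k$ is almost surely a combination of the others. It can be dropped without affecting the hypotheses or $S$.

Since $\epsilon$ is independent of $\mathbf x$, Condition 2.1 gives fixed vectors $w_1,\ldots,w_K$ such that

$$E(\mathbf x\mid\mathbf u,\epsilon)=u_1w_1+\cdots+u_Kw_K.$$

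There is no intercept because the means are 0. Both $y$ and $u_j$ are functions of $(\mathbf u,\epsilon)$, so

$$E(\mathbf x\mid y)=\sum_kE(u_k\mid y)\,w_k,\qquad \Sigma\beta_j'=E(u_j\mathbf x)=\sum_kE(u_ju_k)\,w_k. \tag{A.1}$$

Thus the span of the $K$ vectors $w_k$ contains $E(\mathbf x\mid y)$, and it contains the $K$ independent vectors $\Sigma\beta_j'$. It therefore equals $S$. ∎

### A.2 Proof of Theorem 4.1

We begin with the trace inequalities. The first is Fan's (1949) minimum principle. The second uses the curvature argument for eigenprojections found in Vu and Lei (2013). We prove both, writing $\|\cdot\|$ for the Frobenius norm.

**Lemma A.1.** Let $A$ and $N$ be nonnegative definite matrices of order $K+d$. Let $\Pi_0$ be an orthogonal projection of rank $d$ with $A\Pi_0=0$, and let $\gamma$ be the $K$th largest eigenvalue of $A$. The sum $\ell$ of the $d$ smallest eigenvalues of $A+N$ satisfies $\ell\le\operatorname{tr}\Pi_0N$. If $\gamma>0$, it also satisfies

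$$\ell\ge\operatorname{tr}\Pi_0N-\frac{(\operatorname{tr}N)^2}{2\gamma}.$$

*Proof.* In an orthonormal eigenbasis of $A+N$, the diagonal entries of $\Pi_0$ lie in $[0,1]$ and sum to $d$. Hence $\ell\le\operatorname{tr}\Pi_0(A+N)=\operatorname{tr}\Pi_0N$.

Let $\Pi$ project onto $d$ vectors of this basis with the smallest eigenvalues, and put $\delta=\|\Pi-\Pi_0\|$. Then $\delta^2=2\operatorname{tr}\Pi(I-\Pi_0)$. Since $A-\gamma(I-\Pi_0)$ is nonnegative definite, $\operatorname{tr}\Pi A\ge\gamma\delta^2/2$. By the Cauchy–Schwarz inequality,

$$\ell=\operatorname{tr}\Pi A+\operatorname{tr}\Pi N\ \ge\ \frac{\gamma\delta^2}{2}+\operatorname{tr}\Pi_0N-\delta\|N\|\ \ge\ \operatorname{tr}\Pi_0N-\frac{\|N\|^2}{2\gamma}.$$

Finally, $\|N\|\le\operatorname{tr}N$. ∎

*Proof of (a).* The eigenvalues of $\hat V$ and $V$ are invariant under nonsingular affine maps of $\mathbf x$. We may therefore take $\mathbf x$ standard normal, with $\mathbf u$ its first $K$ coordinates. The other $q$ coordinates are then independent of $(\mathbf u,y)$.

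Write $P_Z$ for the orthogonal projection onto the column space of a matrix $Z$. Let $X$ be the centered $n\times p$ data matrix, which has rank $p$ almost surely. Let the $H-1$ columns of $F$ be an orthonormal basis for the vectors in $\mathbf R^n$ that sum to 0 and are constant on slices. Multiplying $X$ by $FF'$ replaces each row by its slice mean, so

$$\hat V=n^{-1}\hat\Sigma^{-1/2}X'FF'X\hat\Sigma^{-1/2}.$$

This matrix has the same nonzero eigenvalues as $F'P_XF$. Hence $L$ is the sum of the $d$ smallest eigenvalues of $F'P_XF$.

Let $U$ consist of the first $K$ columns of $X$, and let $R$ hold the residuals of the other columns after regression on $U$. Then $P_X=P_U+P_R$, and

$$F'P_XF=A+N,\qquad A=F'P_UF,\quad N=F'P_RF.$$

Condition on all the $(\mathbf u_i,y_i)$, which fixes $F$, $U$, and $A$. Since $A$ has rank at most $K$, we can choose a matrix $Q$ with $d$ orthonormal columns and $AQ=0$. The columns of $FQ$ are orthonormal and sum to 0. They are orthogonal to $U$, because $\|P_UFQ\|^2=\operatorname{tr}Q'AQ=0$. Extend them to an orthonormal basis of the vectors orthogonal to the constants and to $U$, and call the resulting $n\times\nu$ matrix $\Gamma$.

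The last $q$ columns of the uncentered data matrix are still standard normal under the conditioning. Thus $R=\Gamma G$, where $G$ is a standard normal $\nu\times q$ matrix, and $P_R=\Gamma G(G'G)^{-1}G'\Gamma'$. With $\Pi_0=QQ'$,

$$\operatorname{tr}\Pi_0N=\operatorname{tr}[(FQ)'P_R(FQ)]=\operatorname{tr}[G_1(G'G)^{-1}G_1']=T.$$

Lemma A.1 gives $L\le T$, and the conditional distribution of $T$ is always that of (4.1). This proves (a).

*Proof of (b).* With probability tending to 1, no slice is empty and the preceding construction applies. By rotation invariance, $P_R$ has conditional mean $(q/\nu)\Gamma\Gamma'$. Hence the conditional mean of $\operatorname{tr}N$ is at most $(H-1)q/\nu$, and $\operatorname{tr}N=O_p(n^{-1})$.

The nonzero eigenvalues of $A$ are those of the $K\times K$ SIR matrix computed from the $\mathbf u_i$ alone. By the law of large numbers, that matrix converges to the upper left $K\times K$ block of $V$. The other blocks of $V$ vanish, because the remaining coordinates are independent of $y$. Since $V$ has rank $K$, the eigenvalue $\gamma$ converges in probability to a positive limit. Lemma A.1 now gives

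$$0\le T-L\le\frac{(\operatorname{tr}N)^2}{2\gamma}=O_p(n^{-2}).$$

Finally, $G'G/n\to I$ in probability, so $nT=\|G_1\|^2+o_p(1)$. The variable $\|G_1\|^2$ is a sum of $dq$ independent squared standard normal variables. ∎
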